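# Simulating Random Walks on the Fly in Time Almost Linear in What They Discover

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for proximity search run a random walk from the query node and keep only its first visits, although nearly all of the steps may be revisits. We show that the revisits can be skipped. On any strongly connected weighted directed graph with $m$ edges, we list the distinct edges of a random walk in the order of their first traversal. For any $\gamma\in(0,1]$, and with failure probability $\delta$, the first $k$ edges cost $k^{1+\gamma}\log^{O(1/\gamma)}(m/\delta)$ arithmetic operations. This is almost the size of the output, and it *does not depend on the number of steps taken, the weights, or the mixing time*. The algorithm builds no index. It reads only the adjacency lists, stored with cumulative weights, of the nodes it has reached. For a walk with horizon $T$ we also obtain all first arrival times within a factor $1\pm\epsilon$, at roughly $\epsilon^{-2}\log T$ times the cost.

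## 1. Introduction

A natural way to rank the nodes of a graph by proximity to a query is to ask which of them a random walk finds first. Sarkar, Moore and Prakash (2008) made this the basis of a query-time search algorithm. They sample walks of length $T$, record when each node is first reached, and store nothing about the graph as a whole. Their goal was a search whose cost reflects only the region around the query.

The cost of their samples, however, is the *duration* of the walk, and this can far exceed the size of the region explored. On a path, a walk needs about $k^2$ steps to see $k$ edges. On a directed path where every node also links back to the start, it needs $2^{\Omega(k)}$ steps. With weights there is no bound in terms of $k$ at all. Two general methods are available without preprocessing.

**Taking every step.** This is efficient only when the walk seldom returns. Tight communities and other traps make it arbitrarily slow.

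**Solving for the next exit.** One can solve a linear system on the visited region to find where the walk leaves it (Novotny, 1995; Tam et al., 2024). The region changes with each discovery, so even a linear time solver gives a quadratic worst-case bound.

We show that the cost can be made almost linear in the number of edges explored. Our contributions are the following. 1) On any strongly connected directed graph we generate the first $k$ discoveries of a walk in $k^{1+\gamma}$ operations, up to polylogarithmic factors and a small failure probability (Theorem 3.1). 2) We prove a locality property of traversal counts: edges joined by a well-traveled route see their counts grow at nearly the same rate (Theorem 4.2). 3) We attach approximate arrival times to the discoveries, so that the cost of a sample for truncated hitting times depends on the number of edges seen and only logarithmically on $T$ (Corollary 5.5).

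Section 2 gives background and section 3 describes the algorithm. Section 4 proves the locality properties, and section 5 uses them to analyze the algorithm. Related work is in section 6. The proof of one subroutine is in the Appendix.

## 2. Background

Let $G=(V,E)$ be a strongly connected directed graph with positive edge weights and at most $m$ edges, where $m$ is known. Loops and parallel edges are allowed. A walk at the tail of $e$ takes $e$ with probability $P_e$, proportional to its weight.

**Discovery sequence.** This is the list of distinct edges used by the walk, in order of first traversal. It determines the order in which nodes are first visited and the edge by which each is entered.

**Flows.** With $\pi$ the stationary distribution, the flow on $e$ is $f_e=\pi(\mathrm{tail}(e))P_e$. Consecutive traversals of an edge $c$ are on average $1/f_c$ steps apart, and the walk uses $e$ on average $f_e/f_c$ times from one to the next. Flows appear only in the analysis.

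**Model.** Given a node, we can read its out-degree, its $i$-th outgoing edge, and the total weight of its first $i$ outgoing edges. This is the usual representation for simulating a single step. We count exact arithmetic operations on real numbers and draws of uniform or Gaussian variables. Bit complexity is not analyzed.

### 2.1. Stopped Walks and Quotients

Given *stop probabilities* $p_e$, each traversal of $e$ independently ends the walk with probability $p_e$. The *stop law* is the distribution of the edge on which this happens.

Given a partition of $V$ into *blocks* and weights $a_x>0$, the *quotient chain* moves between blocks. From block $S$ it takes an edge $e$ with tail $x\in S$ with probability $a_xP_e/a(S)$, where $a(S)=\sum_{y\in S}a_y$. If $a$ is proportional to $\pi$ on each block, the quotient has the same flows $f$, and we call it *exact*.

### 2.2. Two Known Tools

**Fact 2.1** *Let $P\ge0$ be an $n\times n$ matrix with at most $M\ge n$ nonzero entries and row sums at most $1-1/H$. Then $(I-P)^{-1}b$ and $(I-P^\top)^{-1}b$ can be computed to error $\xi\|b\|_2$, with failure probability $\xi$, in $M\log^{O(1)}(MH/\xi)$ operations.*

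This is Theorem 2 of Ahmadinejad et al. (2019), with the solver of Cohen et al. (2018) as its subroutine. The failure probability is reduced by checking residuals and repeating.

**Fact 2.2** *Take two irreducible chains on the same graph, with the same stop probabilities. Suppose that their edge probabilities out of each state $S$ agree within a factor $e^{\pm\eta_S}$. Then their flows and their stop laws agree entrywise within a factor $e^{\pm2\sum_S\eta_S}$.*

By the tree and forest formulas (Freidlin & Wentzell, 1984, Chapter 6), each of these quantities is a ratio of polynomials with nonnegative coefficients. Every monomial contains exactly one edge probability from each state, which gives the bound.

## 3. The On-the-Fly Algorithm

**Theorem 3.1** *There is an algorithm which, given $G$ as above, a start node, $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, outputs edges one at a time and can be coupled with a random walk from that node so that, with probability at least $1-\delta$:*

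1. *the output is the discovery sequence of the walk;*
2. *for every $k$, the first $k$ edges are output within $k^{1+\gamma}\log^{O(1/\gamma)}(m/\delta)$ operations.*

*It reads the adjacency lists only of the start node and of the heads of edges it has output.*

For $\delta=1/\mathrm{poly}(m)$, the choice $\gamma=\sqrt{\log\log m/\log m}$ gives $m^{o(1)}$ amortized operations per discovery. Edges cannot be replaced by nodes in the bound, even if only first-entrance edges are wanted. If one random edge of a complete graph on $h$ nodes is routed through an extra node, finding the entrance to that node takes $\Omega(h^2)$ reads.

The algorithm keeps an approximate count of the traversals of each edge. The more often an edge has been used, the smaller the fraction of its traversals that we observe. We jump from one observed traversal to the next using samplers built on local neighborhoods. When a count becomes very large, we contract the edge.

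### 3.1. Sampling Where a Walk Ends

The jumps use the following subroutine, proved in the Appendix. A chain with a substochastic matrix *dies* at a state with the probability missing from that state's row.

**Theorem 3.2** *Let $P$ be as in Fact 2.1, let $q\ge1$ be an integer, let $\xi\in(0,1/2)$, and put $\mathcal L=2+\log(MH/\xi)$. In $Mn^{O(1/q)}\mathcal L^{O(q)}$ operations one can build a sampler which, with probability $1-\xi$, has the following property. For every start state it draws the state at which the chain dies, within total variation distance $\xi$, in $n^{O(1/q)}\mathcal L^{O(q)}$ operations.*

### 3.2. Counters and Blocks

Fix a large absolute constant $C_0$ and set

$$L=\lceil\ln(8m/\delta)\rceil,\quad q=\min(\lceil C_0/\gamma\rceil,L),\quad \xi=e^{-C_0L},\quad A=320L,$$

$$r_i=6^i\big(10+\ln(2/\xi)\big),\quad \Lambda=300Ar_q,\quad \Gamma_0=100Am,\quad \Gamma=20m(\Gamma_0+\Lambda)/\xi .$$

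Thus $\Lambda=O(6^qL^2)$ and $\log\Gamma=O(L)$.

We maintain blocks, initially singletons, and weights $a_x$, initially $1$. Each edge has a counter $\hat N_e$, initially $0$. An edge is *retired* if it has been discovered and both its ends lie in one block. All other edges are *active*.

A discovered active edge has length $\ell_e=\Lambda/\hat N_e$ and stop probability $p_e=\min(1,\ell_e)$. Undiscovered edges have $p_e=1$ and retired edges have $p_e=0$. Distances between blocks are measured along discovered active edges, ignoring direction.

### 3.3. Growing a Neighborhood

The procedure Build$(v)$ creates a *snapshot*, which is a sampler for the current stop probabilities near $v$. Distances below are from the block of $v$.

**Grow.** Let $\mathrm{Ball}(r)$ consist of the discovered active edges $e$ for which $\ell_e$ plus the distance to the nearer end of $e$ is at most $r$. If $k'$ edges have been discovered, put $K=\lceil(k'+1)^{1/q}\rceil$. Find the least $i\ge0$ with

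$$|\mathrm{Ball}(r_{i+1})|\le K\max(1,|\mathrm{Ball}(r_i)|). \tag{1}$$

We have $i<q$, since otherwise $|\mathrm{Ball}(r_q)|>K^q>k'$. Call $i$ the *class*, $\mathrm{Ball}(r_i)$ the *core* and $\mathrm{Ball}(r_{i+1})$ the *hull*. The *hull blocks* are the block of $v$ and those touched by the hull. The *inner blocks* are those at distance at most $5r_i$.

**Freeze.** Let $\bar p_e=1$ for active edges outside the hull, and $\bar p_e=p_e$ for all other edges. Take the quotient chain on the hull blocks, stopped according to $\bar p$. Remove its retired edges and renormalize. These are loops that never stop the walk, so the stop law is unchanged.

Apply Theorem 3.2 to the resulting substochastic matrix, with $H=5\Gamma$ (justified by Lemma 5.1). To answer a query from a node, start from the block that contained it at this moment. Draw the block where the chain dies, and then draw the stopping edge out of that block.

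**Merge.** Let $g(S)$ be the expected number of visits to $S$ by the quotient chain stopped according to $\bar p$, summed over all hull blocks as starting points. Without the retired loops this is a column sum of the inverse in Fact 2.1, and it is at least $1$. Restoring the loops divides it by the probability that a step from $S$ is active. So one solve gives all $g(S)$ within a factor $e^{\pm\xi}$.

Call an active edge *heavy* if $\hat N_e\ge\Gamma$. For each inner block, merge its whole connected component under heavy edges into one block. The heavy edges involved are called *merging edges*. Their total length is at most $m\Lambda/\Gamma\le1$, so all blocks involved are hull blocks within distance $5r_i+1$.

A node $x$ from the old block $S$ gets weight $a_xg(S)/a(S)$, up to a factor common to its new block. Finally, assign the snapshot to every resulting block that contains an inner block, replacing any earlier assignment.

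### 3.4. The Main Loop

Let $v$ be the start node. Repeat the following until all outgoing edges of all visited nodes have been output.

1. If the block of $v$ has no snapshot, or its snapshot has *expired*, call Build$(v)$. Let $B$ be the snapshot of the block of $v$.
2. Query $B$ from $v$ to get an edge $e$, and output $e$ if it is new. Add $1/p_e$ to $\hat N_e$, using the value of $p_e$ frozen in $B$. Set $v=\mathrm{head}(e)$.
3. Test both $B$ and the snapshot, if any, of the new block of $v$. A tested snapshot expires if $e$ was active when it was frozen and
$$\hat N_e\ge4\max(\Lambda,\hat N_e^{\rm old}), \tag{2}$$
where $\hat N_e^{\rm old}$ is the value of the counter when that snapshot was frozen.

**Data structures.** Each block has two balanced search trees. The first holds its incident discovered active edges, sorted by length. Dijkstra's algorithm then finds a ball in time nearly linear in the ball's size.

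The second holds its active outgoing edges as weighted intervals of adjacency lists. It supports sampling, deleting and reweighting an edge in $O(\log m)$ operations. Each change splits at most one interval.

In a merge, the block with the most nodes keeps its trees and weights. The contents of the others are rescaled and moved, and newly retired edges are deleted. Each item moves $O(\log m)$ times. All trees and tables are persistent (Driscoll et al., 1989), so a snapshot can keep its own version and reweight only its hull edges. The overhead is $L^{O(1)}$ per query and per hull edge.

## 4. Locality Properties of Traversal Counts

A snapshot expires when the count of a single edge has grown. To pay for rebuilding it, we show that the counts of all nearby edges must have grown too. We then show that two states which communicate quickly can be merged.

Let $N_e(t)$ be the number of traversals of $e$ in the first $t$ steps of a walk, and let $\lambda_e(t)=N_e(t)/f_e$. Connectivity of edge sets ignores direction.

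**Lemma 4.1** *With probability at least $1-\delta/4$, for all times $t$, all connected edge sets $F$ and all $e,e'\in F$,*

$$\lambda_e(t)\le1.06\,\lambda_{e'}(t)+A\sum_{c\in F}1/f_c. \tag{3}$$

*Proof.* Fix $e\ne e'$ and observe only their traversals. This gives a two-state Markov chain, which switches from $e$ with some probability $\alpha$ and from $e'$ with some probability $\alpha'$. The long-run rate of switches in each direction is $\phi=f_e\alpha=f_{e'}\alpha'$, and $1/\phi$ is the mean duration of a round trip from $e$ to $e'$ and back.

From one traversal of an edge $c$ to the next, the walk goes from its head to its tail and then crosses it. So the mean time from either end of $c$ to the other is at most $1/f_c$, as is the mean time from its tail until it is crossed. Following a route inside $F$ gives $1/\phi\le3\sum_{c\in F}1/f_c$.

The runs of consecutive $e$'s have independent geometric lengths with mean $1/\alpha$. If $Y$ is $\alpha$ times such a length, then for all $\theta<1$,

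$$\mathbb E e^{\theta Y}=\frac{\alpha}{e^{-\theta\alpha}-1+\alpha}\le\frac1{1-\theta}.$$

The same holds for $e'$. Apply the maximal inequality for nonnegative supermartingales with $\theta=\pm1/25$. Except with probability $2e^{-2L}$, for all $j$ the first $j$ scaled runs of $e$ total at most $1.03j+50L$, and those of $e'$ total at least $0.98j-50L$.

When $e$ has begun $j$ runs, $e'$ has completed at least $j-1$. Hence $\phi\lambda_e\le1.06\,\phi\lambda_{e'}+106L$ at all times. This event does not depend on $F$, so a union bound over the $m^2$ pairs finishes the proof. ∎

Call a connected edge set $F$ *firm* at time $t$ if $\sum_{e\in F}1/N_e(t)\le1/(100A)$.

**Theorem 4.2** *Suppose that (3) holds up to time $t$, that $F$ is firm at time $t$, and that $c\in F$.*

1. *If $s\le t$ and $N_c(t)\le2N_c(s)$, then $N_e(t)\le2.5\,N_e(s)$ for all $e\in F$.*
2. *Every edge $e$ with an endpoint on $F$ satisfies $f_e\lambda_c(t)\le1.1\,(N_e(t)+A)$.*

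*Proof.* Let $\lambda^*=\max_{e\in F}\lambda_e(t)$. Then $A\sum_F1/f_e=A\sum_F\lambda_e(t)/N_e(t)\le\lambda^*/100$. By (3), $\lambda^*\le1.06\lambda_c(t)+\lambda^*/100$. Therefore

$$\lambda^*\le1.08\,\lambda_c(t),\qquad A\sum_{e\in F}1/f_e\le0.011\,\lambda_c(t).$$

For part 1, inequality (3) at time $s$ gives $\lambda_c(t)/2\le1.06\lambda_e(s)+0.011\lambda_c(t)$. So $\lambda_e(s)\ge0.46\lambda_c(t)\ge0.4\lambda_e(t)$.

For part 2, apply (3) to $F\cup\{e\}$. This gives $0.989\lambda_c(t)\le1.06\lambda_e(t)+A/f_e$. Multiply by $f_e$. ∎

Call two states *tight* if, from each of them, the walk reaches the other without stopping with probability at least $1-\xi$.

**Lemma 4.3** *Let $x\ne y$ be tight in an irreducible chain with stationary distribution $\pi$ and stop probabilities that are not all zero. For any start:*

1. *the expected numbers of visits to $x$ and $y$ before stopping are both zero, or have ratio within a factor $e^{\pm3\xi}$ of $\pi(x)/\pi(y)$;*
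2. *merging $x$ and $y$ with weights $\pi(x),\pi(y)$ changes the stop law by at most $3\xi$ in total variation.*

*Proof.* Run the walk from $x$ until it stops or next enters $\{x,y\}$. Let $\beta_x$ be the probability of entering at $y$ without stopping. Let $\kappa_x$ be the subprobability law of the stopping edge, with mass $|\kappa_x|$. Define $\beta_y,\kappa_y$ in the same way. Tightness says that $\beta_x\ge(1-\xi)(\beta_x+|\kappa_x|)$, and likewise for $y$.

The ratio of visits is $(\beta_y+|\kappa_y|)/\beta_x$ from $x$, and $\beta_y/(\beta_x+|\kappa_x|)$ from $y$. From any other start it lies between these two numbers. They differ by a factor of at most $(1-\xi)^{-2}\le e^{3\xi}$.

Without stopping, the probability of entering at $y$ from $x$ is some $b_x\in[\beta_x,\beta_x+|\kappa_x|]$, and similarly for $b_y$. Since $\pi(x)b_x=\pi(y)b_y$, the ratio $\pi(x)/\pi(y)$ lies between the same two numbers. This proves part 1.

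The original and merged walks agree until they reach $\{x,y\}$. After that, the original stop law is a combination of $\kappa_x$ and $\kappa_y$ whose coefficients are the expected numbers of visits. The merged stop law is a combination with the same total mass and coefficient ratio $\pi(x)/\pi(y)$. Part 2 now follows from part 1. ∎

## 5. Analysis

We run a true walk alongside the algorithm. During a query, the walk continues from $v$ until it stops, using the probabilities $p$ frozen in the snapshot. The algorithm's answer is then drawn from its own law, maximally coupled with the walk's stopping edge. After the first disagreement, or after the algorithm halts, the walk continues alone.

Each step has the correct law given the past, so this is an ordinary random walk. "Time" means its number of steps. We say that the run is *normal* up to some moment if there has been no disagreement, no solve or sampler construction has failed, and the inequalities of Lemma 4.1 and of Lemma 5.2 below have held so far.

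### 5.1. Running Time

**Lemma 5.1** *Active edges always have $\hat N_e<5\Gamma$. There are $O(k\Lambda L)$ queries and builds before the $k$-th output.*

*Proof.* When the counter of an active edge $e$ first reaches $4\Gamma$, it is less than $4\Gamma(1+1/\Lambda)\le5\Gamma$. Any snapshot assigned to the block of its head was frozen when $\hat N_e<\Gamma$, because otherwise that build would have retired $e$. So this snapshot expires in step 3. The next iteration builds at the head of $e$ and retires it.

Call a query *useful* if (2) fails afterwards for the snapshot that answered it. Such a query adds $\max(\Lambda,\hat N_e^{\rm old})/\Lambda$ to the counter. This is more than a $1/(4\Lambda)$ fraction of the new value, which is below $20\Gamma$. So each edge is the answer to $O(\Lambda\log\Gamma)$ useful queries.

The first query after a build is useful, so there are no more builds than useful queries. Each remaining query makes a different snapshot expire. ∎

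Call a traversal of $e$ *watched* if $e$ is active in the snapshot being used.

**Lemma 5.2** *With probability at least $1-\delta/4$, the following holds until the first disagreement. For every edge and every $j\le20\Gamma$, its counter after $j$ watched traversals lies in $[0.9j,1.1j]$.*

*Proof.* For $j\le\Lambda$ the counter is exact. Fix $j>\Lambda$. Each watched traversal adds $1/p$ with probability $p$, where $1/p\le\max(1,\hat N_e/\Lambda)$. So the counter minus the number of watched traversals is a martingale.

Stop it if the counter exceeds $2j$. Its increments and conditional variances are then at most $2j/\Lambda$. By Freedman's (1975) inequality, a deviation of $j/10$ within $j$ increments has probability at most $2e^{-\Lambda/500}$. Take a union bound over $e$ and $j$. ∎

In a normal run, Lemmas 5.1 and 5.2 have two consequences. All past traversals of an active edge were watched, so

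$$0.9N_e\le\hat N_e\le1.1N_e\quad\text{for active }e. \tag{4}$$

Also, if by time $t$ an edge $e$ has caused a snapshot frozen at time $s$ to expire, then

$$N_e(t)\ge3.6\max(\Lambda,\hat N_e^{\rm old})\ge3\max(\Lambda,N_e(s)). \tag{5}$$

If $e$ has had more than $20\Gamma$ watched traversals, the first inequality follows instead from $\hat N_e^{\rm old}<5\Gamma$.

**Lemma 5.3** *In a normal run, each edge lies in $O(L)$ cores of each class.*

*Proof.* Call $\Lambda/N_e(t)$ the *true length* of $e$ at time $t$. It never increases. A connected set of true length at most $3r_q$ is firm, by the choice of $\Lambda$. Each block is connected by its merging edges, and all merging edges together have true length at most $1.1m\Lambda/\Gamma\le1$.

Let $c$ lie in the cores of two class $i$ builds, at times $s<t$ and nodes $v,v'$. We claim that $N_c(t)>2N_c(s)$. This suffices, since core edges have $1\le N_c\le6\Gamma$. Suppose the claim fails.

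By (4), there is a connected set $F$ that contains $c$, touches $v'$, and has true length at most $1.1r_i+1\le1.2r_i$ at time $t$. By Theorem 4.2, its true length at time $s$ was at most $3r_i$. By (4), the distance at time $s$ between the blocks of $v$ and $v'$ was then at most $r_i+3r_i/0.9<5r_i$. So $v'$ was in an inner block and received the snapshot built at time $s$.

At time $t$, therefore, the block of $v'$ has a snapshot $B'$ frozen at time $s$ or later. Since a build takes place, $B'$ has expired because of some edge $e$. By (5),

$$N_e(t)\ge3\max(\Lambda,N_e(s)).$$

Both $v'$ and an endpoint of $e$ lie in hull blocks of $B'$. Join them through the center of $B'$, and add $e$ and $F$. The result is a connected set containing $c$ and $e$, whose true length at time $t$ is at most $2.2r_q+2+1.2r_i\le3r_q$. It is firm, so Theorem 4.2 gives $N_e(t)\le2.5N_e(s)$. This is a contradiction. ∎

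### 5.2. Accuracy

The weights for one merge are computed from the results of earlier merges, so errors could in principle compound. They only add, because tightness follows from a constant factor approximation of the flows.

**Lemma 5.4** *If the run has been normal so far, the next query disagrees with the walk with probability $O(m^2\xi)$.*

*Proof.* Consider a build at time $t$, with stop probabilities $p$.

*Step 1: the ends of a merging edge are tight.* Let $c$ be a merging edge of this build or an earlier one, so $N_c(t)\ge\Gamma/1.1$. Let $F$ be the component of $c$ among the edges with $N_e(t)\ge\Gamma_0$, and let $U$ be its node set. Then $F$ is firm, and $U$ is a union of blocks.

For $e$ with tail in $U$, let $p^*_e=1$ if $e$ leaves $U$, and $p_e^*=p_e$ otherwise. In the first case $N_e(t)<\Gamma_0$. In the second, $p_eN_e(t)\le\Lambda/0.9$, by (4) if $e$ is active and trivially if it is retired. Part 2 of Theorem 4.2 gives

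$$\sum_{\mathrm{tail}(e)\in U}p_e^*\frac{f_e}{f_c}\le\frac{2.2\,m(\Gamma_0+\Lambda)}{N_c(t)}\le\frac\xi8 .$$

Take any quotient chain whose partition refines the current one and whose flows are within a factor $2$ of $f$. From one traversal of $c$ to the next, the expected number of steps from $U$ that stop or leave $U$ is at most $\xi/2$. This excursion goes from the head of $c$ to its tail and back. So in this chain each end of $c$ reaches the other without stopping with probability at least $1-\xi/2$.

*Step 2: the hull is large enough.* Start a quotient chain on the current blocks within distance $5r_i+1$ of the center. An edge with $\bar p_e\ne p_e$ has length below $1$ and is outside the hull, so its ends are at distance greater than $6r_i-1$. To get there, the walk must cross edges of total length greater than $r_i-2$ without stopping.

Each such crossing has $p_e=\ell_e$ and is survived with probability at most $e^{-\ell_e}$. Hence $e^{\text{length crossed}}\cdot\mathbf 1\{\text{not stopped}\}$ is a supermartingale. The walks stopped by $p$ and by $\bar p$ therefore differ with probability at most $e^{2-r_0}\le\xi/2$.

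*Step 3: flows are preserved.* Let $f'$ and $\pi'$ be the flows and stationary distribution of the stored quotient chain. We show by induction over builds that $f'$ stays within a factor $e^{\pm O(m\xi)}$ of $f$, and in particular within a factor $2$.

By steps 1 and 2, the two ends of each new merging edge are tight in the stored chain under $\bar p$. Consider a component of $b\ge2$ blocks that is being merged. By Lemma 4.3, the computed values $g(S)$ are proportional to $\pi'(S)$ on this component within a factor $e^{\pm O(b\xi)}$. The constant here is absolute and does not involve the error accumulated so far.

Exact proportionality would leave $f'$ unchanged. By Fact 2.2, the build therefore changes $f'$ by a factor $e^{\pm O(\xi\sum b)}$, where the sum is over its merged components. Over the whole run $\sum b\le2|V|\le2m$. This completes the induction.

*Step 4: comparing stop laws.* Pass from $G$ to the exact quotient on the snapshot's blocks by contracting merging edges one at a time, with exact weights. Every intermediate chain has flows $f$. By step 1 and Lemma 4.3, the stop law changes by at most $3m\xi$ in total.

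By step 3, the edge probabilities of the exact and stored quotients agree within $e^{\pm O(m\xi)}$. By Fact 2.2 their stop laws differ by $O(m^2\xi)$. Every query starts within distance $5r_i+1$ of the center, so replacing $p$ by $\bar p$ costs $\xi/2$. The sampler adds $\xi$. ∎

### 5.3. Proof of Theorem 3.1

By Lemma 5.1 there are $O(m\Lambda L)$ queries and builds in all. While the run is normal, each fails or disagrees with probability $O(m^2\xi)$. Since $q\le L$, the total is at most $\delta/2$ for large $C_0$. With Lemmas 4.1 and 5.2, the whole run is normal with probability at least $1-\delta$.

An undiscovered edge has stop probability $1$ in every snapshot. So a normal run outputs exactly the discovery sequence.

By (1) and Lemmas 5.1 and 5.3, the hulls built before the $k$-th output have total size $k^{1+O(1/q)}L^{O(q)}$. Each has at most $k+1$ blocks. By Theorem 3.2, the builds and the $O(k\Lambda L)$ queries together cost $k^{1+O(1/q)}L^{O(q)}$. By the choice of $q$, this is at most $k^{1+\gamma}L^{O(1/\gamma)}$. ∎

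### 5.4. Arrival Times and Truncated Hitting Times

**Corollary 5.5** *Let $G$ be any weighted directed graph in which every node has an outgoing edge. Let $T\ge2$ and $\epsilon\in(0,1/2)$. There is an algorithm that can be coupled with a random walk so that the following holds with probability $1-\delta$. It outputs the walk's discovery sequence up to some time in $[T,(1+\epsilon)T]$, together with each first traversal time within a factor $1\pm\epsilon$. If it outputs $k$ edges, it uses*

$$\epsilon^{-2}(\log T)\,k^{1+\gamma}\log^{O(1/\gamma)}\!\Big(\frac{m\log T}{\epsilon\delta}\Big)$$

*operations.*

*Proof.* Let $w=\lceil C\epsilon^{-2}\log(m\log T/(\epsilon\delta))\rceil$ for a large constant $C$. Simulate $\min(w,T)$ steps directly. If $T>w$, set $\hat t=w$ and continue in rounds.

In each round, run the walk for an independent geometric number of steps with mean $\hat t/w$. Give newly found edges the time stamp $\hat t$, and then multiply $\hat t$ by $1+1/w$. Finish when $\hat t\ge(1+\epsilon/4)T$. There are $O(w\log T)$ rounds.

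To carry out a round, add an extra node that every node enters with probability $1/(1+\hat t/w)$. Give it one edge, back to the node where the round starts. The reachable part of this graph is strongly connected. Run Theorem 3.1, with failure probability $\delta/2$ divided by the number of rounds, until it outputs an edge into the extra node. The tail of that edge is where the round ends. At most $k+1$ edges are output in the round.

At the end of each round, the elapsed time has mean $\hat t$. It equals $w$ plus a sum of independent geometric variables, whose means lie in $[1,\hat t/w]$. By Bernstein's inequality it is within $\epsilon\hat t/8$ of $\hat t$, except with probability $2e^{-\Omega(\epsilon^2w)}$. A union bound over the rounds gives the claims about the stamps and the final time. ∎

The truncated hitting time from the query to $v$ is $\mathbb E\min(\tau_v,T)$, where $\tau_v$ is the first arrival time. One run of Corollary 5.5 gives $\min(\tau_v,T)$ within $\epsilon T$ for every $v$, with unlisted nodes receiving $T$. By Theorem 3.1 of Sarkar et al. (2008), averaging $O(\epsilon^{-2}\log(|V|/\delta))$ runs estimates all truncated hitting times from the query within $2\epsilon T$.

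## 6. Related Work

Sarkar and Moore (2007) introduced truncated hitting and commute times, and Sarkar et al. (2008) added the sampling scheme from which we start. Lang and Henderson (2013) and Haris et al. (2025) give other ways to estimate mean hitting times. Barnes and Feige (1996) showed that a walk on an unweighted undirected graph sees $k$ edges in $O(k^2)$ expected steps, which bounds the cost of direct simulation there. Biswas et al. (2022) answer queries about the position of a walk on a regular graph, at a cost that depends on $\sqrt{|V|}$ and the spectral gap.

The closest work comes from sampling spanning trees by the method of Aldous (1990) and Broder (1989), which needs the first-entrance edges of a walk. Kelner and Mądry (2009) introduced shortcuts across covered regions of low diameter, and obtained $\tilde O(m\sqrt{|V|})$ time on unweighted undirected graphs. Mądry et al. (2015) reached $\tilde O(m^{4/3})$, and Schild (2018) reached almost-linear time. We borrow the idea of shortcutting from this line of work. These algorithms process the whole graph and need it to be undirected. The last two also condition on parts of the tree and restart, so they do not produce the visiting order of one walk.

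For Eulerian digraphs, tours can now be sampled in $\tilde O(m^{3/2})$ time (Anari, 2026), and a recent preprint samples tours and trees in nearly linear time (arXiv:2612.48814). These are also global algorithms, and their output is not a discovery sequence.

In computational physics, escapes from traps are sampled by solving absorbing chains (Novotny, 1995) or by eliminating states (Athènes & Bulatov, 2014). Tam et al. (2024) use a linear solve to skip each bottleneck in the Aldous–Broder walk. We know of no published method with a guarantee almost linear in the number of discoveries.

Several of our ingredients adapt known ideas. The counters follow Morris (1978), rule (1) follows Awerbuch and Peleg (1990), and merging is a form of the aggregation of Simon and Ando (1961). The Appendix uses an entropy argument in the spirit of Benjamini et al. (2015), the bit tests of Cormode and Muthukrishnan (2005), and randomized range finding (Halko et al., 2011). Lemma A.2 is a quantitative version of the classical passage from Doeblin's condition to quasi-compactness (Yosida & Kakutani, 1941). The cells of Lemma A.1 are sets of nodes likely to reach a common target, like the neighborhoods of Sarkar and Moore (2007). We bound their sizes by double counting, as in section 4 of Sarkar et al. (2008).

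## 7. Conclusion

The order in which a random walk explores a strongly connected directed graph can be sampled, with small total variation error, in a number of operations almost linear in the number of edges explored. This needs no index, and the time the walk spends on revisits does not enter the bound.

The result is asymptotic. Its polylogarithmic factors are large, and direct simulation remains preferable for short walks. We leave open whether the factor $k^\gamma$ can be removed, and whether exact arrival times can be sampled at the same cost.

## Appendix

We prove Theorem 3.2. Notation here is independent of sections 3.2 to 5. Let $P$ have $n\ge2$ states, and fix $K\ge2$ with $\log K\le\mathcal L$. We write $|\mu|$ for the total mass of a measure.

Given $b$ partitions of the states into *cells*, a *hop* picks one partition uniformly and runs the chain until it leaves its current cell or dies. Let $Q_a(x,y)$ be the probability that a hop from $x$ using partition $a$ ends alive at $y$. Put $Q=\frac1b\sum_aQ_a$.

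We show that small cells can be chosen so that a few hops nearly erase the starting point. The rest of the walk then has low rank and can be tabulated.

**Lemma A.1** *For suitable $b,r=\mathcal L^{O(1)}$, one can find $b$ partitions in $M\mathcal L^{O(1)}$ operations, with all cells of size at most $\max(1,n/K)$, such that the following holds with probability $1-\xi$. We can write $Q^r=Q'+Q''$ with $Q',Q''\ge0$, where every row of $Q'$ is dominated by one measure $\mu$ with $|\mu|\le K\mathcal L^{O(1)}$, and $Q''$ has row sums at most $1/32$.*

**Proof.** *Step 1: a stopping time whose law is spread out.* Choose $J=O(\mathcal L)$ so that $2^{-J}H<\eta$, where $\eta=1/(100(J+1))$. For $0\le j\le J$ define

$$R_j=2^{-j}\sum_{t\ge0}(1-2^{-j})^tP^t,\qquad \nu(y)=\frac{8K}{n}\sum_{j}\sum_xR_j(x,y).$$

Since $R_0=I$, we have $\nu(y)\ge8K/n$. Also $|\nu|\le8K(J+1)$.

Call $x$ *$j$-narrow* if the entries with $R_j(x,y)>\nu(y)$ sum to at least $\eta$. The *level* of $x$ is the least $j$ for which it is not $j$-narrow. Levels are at most $J$, because $R_J$ has row sums at most $2^{-J}H<\eta$.

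Run the chain $X_t$ from any state. At each time while it is alive, ring a bell with probability $2^{-j}$, where $j$ is the lowest level seen so far. Let $\tau$ be the time of the first ring. A *stage* is a maximal interval on which $j$ is constant.

Stage $j$ begins at a state $x$ of level $j$. Given this, the first ring comes during that stage, at $y$, with probability at most $R_j(x,y)$. Since $x$ is not $j$-narrow, summing over stages gives

$$\Pr(X_\tau=y)\le(J+1)\nu(y)+\beta(y),\qquad|\beta|\le1/100. \tag{6}$$

*Step 2: cutting the trajectory into a few good pieces.* For a set of states $W$ and a scale $j$, let $\mathrm{lo}(y)$ and $\mathrm{hi}(y)$ be the minimum and maximum of $R_j(x,y)$ over $x\in W$. Put $\Phi=400J(1+\ln(n+1))$. Call $W$ *good* if it is a singleton, or if for some $j$

$$\sum_{y:\ \mathrm{lo}(y)>\nu(y)/2}\mathrm{lo}(y)\ge\eta/4\qquad\text{and}\qquad\sum_y\mathrm{hi}(y)\le\Phi. \tag{7}$$

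We claim that, with probability at least $0.99$, the trajectory up to $\tau$ or death splits into at most $\Pi=\mathcal L^{O(1)}$ time intervals, each of which visits a good set.

Stage $0$ consists of one state. In a stage $j\ge1$ every state is $(j-1)$-narrow. Generate the bell by tossing a coin with success probability $2^{-(j-1)}$, followed on success by a fair coin. Successes of the first coin cut the stage into *runs*. The expected number of runs over all stages is at most $2J$.

Each run is an initial part of the following experiment: walk from its first state until the first coin succeeds, and report the current state, or report death. Let $\Psi_t$ be the conditional law of the report, given the walk up to time $t$ and the coins before $t$. This is a martingale on $n+1$ outcomes, and it is eventually constant. During the run, $\Psi_t(y)=R_{j-1}(X_t,y)$.

Put $\sigma_0=0$. After $\sigma_i$, say that an outcome $y$ has *dropped* once $\Psi_t(y)\le\Psi_{\sigma_i}(y)/2$ has occurred. Let $\sigma_{i+1}$, possibly infinite, be the first time at which the dropped outcomes have $\Psi_{\sigma_i}$-mass at least $\eta/2$. If it is finite, then

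$$\Delta_i=\sum_y\Psi_{\sigma_i}(y)\sup_{\sigma_i\le t\le\sigma_{i+1}}\Big(1-\frac{\Psi_t(y)}{\Psi_{\sigma_i}(y)}\Big)_+^2\ \ge\ \eta/8 .$$

Use Doob's $L^2$ inequality, and then $(1-z)_+^2\le2(z\ln z-z+1)$. Writing Ent for entropy, we get

$$\mathbb E\Delta_i\le8\,\mathbb E\,\mathrm{KL}(\Psi_{\sigma_{i+1}}\|\Psi_{\sigma_i})=8\,\mathbb E\big[\mathrm{Ent}(\Psi_{\sigma_i})-\mathrm{Ent}(\Psi_{\sigma_{i+1}})\big].$$

The right side sums to at most $8\ln(n+1)$. So the intervals $[\sigma_i,\sigma_{i+1})$ cut the run into at most $1+64\ln(n+1)/\eta$ pieces in expectation.

Each piece begins at a $(j-1)$-narrow state. There the outcomes with $\Psi_{\sigma_i}(y)>\nu(y)$ have mass at least $\eta$, and less than $\eta/2$ of it drops during the piece. This gives the first inequality of (7) at scale $j-1$.

For the second, integrating $\Pr(\sup_t\Psi_t(y)\ge z)\le\min(1,\Psi_0(y)/z)$ over $z\in[0,1]$ gives

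$$\mathbb E\sum_y\sup_t\Psi_t(y)\le1+\ln(n+1).$$

Sum this bound, and the bound on the number of pieces, over all runs. Applying Markov's inequality to each, with failure probability $1/200$, proves the claim.

*Step 3: a random partition often keeps a good set together.* Let $h=\lceil\log_2n\rceil+1$ and $\omega=1/(10h)$, and name the states by $h$-bit strings. Choose $j\in\{0,\dots,J\}$ and $\theta\in\{1,\frac12,\dots,2^{1-h}\}$ uniformly. Put each state in a set $\mathcal Y$ independently with probability $\theta\omega/(2\Phi)$.

For each bit position $i$ and bit value $z$, use Fact 2.1 to compute, for all $x$ and to additive error $\omega\theta$,

$$F_{i,z}(x)=\sum_{y\in\mathcal Y:\ y_i=z}R_j(x,y).$$

Give $x$ the label $y$ if, for every $i$, the computed values satisfy $F_{i,y_i}(x)\ge(1-\omega)\theta$ and $F_{i,1-y_i}(x)\le2\omega\theta$. A state gets at most one label, and the label $y$ implies

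$$R_j(x,y)\ge(1-2\omega-3h\omega)\theta\ge\theta/2. \tag{8}$$

The cells are the label classes of size at most $n/K$. All other states become singletons.

Let $W$ satisfy (7) at scale $j$. For some $\theta$, at least $\eta/(8h\theta)$ states $y$ have both $\mathrm{lo}(y)>\nu(y)/2$ and $\theta\le\mathrm{lo}(y)<2\theta$. Suppose that these values of $j$ and $\theta$ are chosen.

For each such $y$, consider the event that $y\in\mathcal Y$ and $\sum_{y'\in\mathcal Y\setminus\{y\}}\mathrm{hi}(y')\le\omega\theta$. By Markov's inequality it has probability at least $\theta\omega/(4\Phi)$. These events are disjoint, because each such $y$ has $\mathrm{hi}(y)\ge\theta$.

On this event all of $W$ gets the label $y$. By (8) and $\theta>\nu(y)/4$, the label class has size at most

$$\frac2\theta\sum_xR_j(x,y)\le\frac nK .$$

So $W$ lies in one cell with probability at least $\mathcal L^{-O(1)}$.

Take $b=\mathcal L^{O(1)}$ independent partitions, enough that for a fixed good set none of these events occurs with probability at most $\xi/(1000n\Pi)$. Average over trajectories, apply Markov's inequality, and take a union bound over start states. Allow probability $\xi/2$ for a failed solve.

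With probability $1-\xi$, the partitions then have the following property. From every start, with probability at least $0.988$, the trajectory up to $\tau$ or death splits into at most $\Pi$ pieces, each inside a cell of some partition.

*Step 4: counting hops.* Fix such a trajectory. The choices of partitions are independent of it, so a hop that starts in a piece gets past that piece with probability at least $1/b$. In expectation at most $b\Pi$ hops start during the trajectory.

Put $r=500b\Pi$. Then the probability of surviving $r$ hops with no ring during them is at most $0.012+0.002$. Put this part of $Q^r$ into $Q''$.

On the remaining part, the first ring comes at some state $y$, during some hop $i\le r$, which uses some partition $a$. By the Markov property, the position after hop $r$ then has law $(Q_aQ^{r-i})(y,\cdot)$. By (6), after moving mass at most $0.01$ into $Q''$, what is left is dominated by

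$$\mu=(J+1)\sum_{a\le b}\sum_{i\le r}\nu Q_aQ^{r-i}.$$

This measure does not depend on the start, and its mass is $K\mathcal L^{O(1)}$. The row sums of $Q''$ are at most $0.024<1/32$. ∎

**Lemma A.2** *Under the conclusion of Lemma A.1, for every $u\ge1$ the matrix $Q^{ru}$ is entrywise within $2^{-u}\sqrt{2n(|\mu|+1)}$ of a matrix of rank at most $32u(|\mu|+1)$.*

**Proof.** Let $\mu_0(y)=\mu(y)+1/n$ and $\rho=\sum_{i\ge0}2^{-i}\mu_0Q^{ri}$. Then $\rho\ge\mu_0$, $\rho Q^r\le2\rho$ and $|\rho|\le2(|\mu|+1)$. We work in $L^2(\rho)$.

By Cauchy–Schwarz, for any function $\varphi$,

$$\|Q''\varphi\|^2\le\tfrac1{32}\sum_x\rho(x)\,(Q''\varphi^2)(x)\le\tfrac1{16}\|\varphi\|^2 .$$

Since $Q'(x,y)\le\rho(y)$, the squared Hilbert–Schmidt norm of $Q'$ is

$$\sum_{x,y}\rho(x)Q'(x,y)^2/\rho(y)\le|\rho|.$$

So $Q'$ has at most $16|\rho|$ singular values above $1/4$. Hence $Q^r=E_0+E_1$, where $E_0$ has rank at most $16|\rho|$ and $\|E_1\|\le1/2$.

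The difference $Q^{ru}-E_1^u=\sum_{i<u}E_1^iE_0Q^{r(u-1-i)}$ has rank at most $16u|\rho|$. Finally, $|E_1^u(x,y)|\le2^{-u}\sqrt{\rho(y)/\rho(x)}$, and $\rho(x)\ge1/n$. ∎

**Proof of Theorem 3.2.** A chain with one state is trivial. Otherwise we may assume $q\le\lceil\log_2n\rceil$. Fix $K=\lceil n^{1/q}\rceil$ for the whole recursion.

*Hops.* Find the partitions of Lemma A.1, and recursively build a sampler for the restriction of $P$ to each cell. To sample a hop, draw the last state in the cell. Then draw one step from it, conditioned on leaving the cell or dying.

*The rest of the walk.* Let $D=(I-P)^{-1}\mathrm{diag}(\mathbf 1-P\mathbf 1)$, so that $D(x,\cdot)$ is the law we want. Put $Z=Q^{ru}D$. Fix $\epsilon_1=(\xi/n)^C$ for a large constant $C$. By Lemma A.2 with $u=O(\mathcal L)$, there is a matrix $Z_0$ of rank at most $d=\min(n,K\mathcal L^{O(1)})$ with $\|Z-Z_0\|_2\le\epsilon_1$.

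We have $Q_a=(I-P_a)^{-1}(P-P_a)$, where $P_a$ keeps the entries of $P$ inside cells. All factors of $Z$ are substochastic, so errors in applying them only add. By Fact 2.1, we can multiply a vector by $Z$ or $Z^\top$, to error $\epsilon_1$ times its norm, in $M\mathcal L^{O(1)}$ operations.

Draw an $n\times d$ Gaussian matrix $\Omega$ and compute $Y\approx Z\Omega$. Write $Z_0=Z_0V_0V_0^\top$, where $V_0$ has $d$ orthonormal columns. Then $Z_0=Z_0\Omega(V_0^\top\Omega)^{-1}V_0^\top$, and so

$$\|Z-Y(V_0^\top\Omega)^{-1}V_0^\top\|_2\le\epsilon_1+\|Y-Z_0\Omega\|_2\,\|(V_0^\top\Omega)^{-1}\|_2 .$$

The matrix $V_0^\top\Omega$ is a standard $d\times d$ Gaussian matrix. Its inverse has norm above $z$ with probability at most $2.35\sqrt d/z$ (Sankar et al., 2006). So the right side is at most $\epsilon_1(n/\xi)^{O(1)}$ with probability $1-\xi$, where the exponent does not depend on $C$.

Let $U_0$ be an orthonormal basis for the columns of $Y$. The same bound holds for $\|Z-U_0U_0^\top Z\|_2$. Compute $U_0^\top Z$ by multiplications with $Z^\top$, and store the prefix sums of its rows. For large $C$, any prefix sum of any row of $Z$ is now available to error $\xi/(4n)$ in $O(d)$ operations.

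*Queries.* From $x$, sample $ru$ hops. If the chain dies during them, report where. Otherwise *discard the position reached*, and draw from $Z(x,\cdot)/|Z(x,\cdot)|$ by binary search on the prefix sums.

The probability of surviving the hops is $|Z(x,\cdot)|$, and $Z(x,y)$ is the probability of surviving them and later dying at $y$. With exact ingredients, the report therefore has law $D(x,\cdot)$.

The binary search errs only if its random threshold is within $\xi/(2n)$ of a true prefix sum. This has probability at most $\xi/|Z(x,\cdot)|$. The search is reached with probability $|Z(x,\cdot)|$, so it adds at most $\xi$ to the total variation error.

*Cost.* Run each level with its error parameter divided by a constant. Build the samplers for its cells with the parameter divided further by $(n\mathcal L)^{O(1)}$. This covers the at most $bn$ cells and the $ru$ hops of a query. The recursion has depth at most $q$, so all logarithms remain $\mathcal L^{O(1)}$.

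Each level multiplies the total size of the instances by $b$, and the number of calls in a query by $ru$. Both are $\mathcal L^{O(1)}$. The work within a level is $(K\mathcal L)^{O(1)}$ per unit of size for construction, and per call for queries. This gives the stated bounds. ∎

## References

Ahmadinejad, A., Jambulapati, A., Saberi, A., & Sidford, A. (2019). Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. *SODA*. arXiv:1810.02348.

Aldous, D. (1990). The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.*

Anari, N. (2026). Sampling directed Eulerian tours in $\tilde O(m^{3/2})$ time. arXiv:2605.29566.

Athènes, M., & Bulatov, V. (2014). Path factorization approach to stochastic simulations. *Phys. Rev. Lett.*

Awerbuch, B., & Peleg, D. (1990). Sparse partitions. *FOCS*.

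Barnes, G., & Feige, U. (1996). Short random walks on graphs. *SIAM J. Discrete Math.*

Benjamini, I., Duminil-Copin, H., Kozma, G., & Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*

Biswas, A. S., Pyne, E., & Rubinfeld, R. (2022). Local access to random walks. *ITCS*.

Broder, A. (1989). Generating random spanning trees. *FOCS*.

Cohen, M. B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A. B., & Sidford, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*. arXiv:1811.10722.

Cormode, G., & Muthukrishnan, S. (2005). What's hot and what's not: Tracking most frequent items dynamically. *ACM Trans. Database Syst.*

Driscoll, J., Sarnak, N., Sleator, D., & Tarjan, R. (1989). Making data structures persistent. *J. Comput. Syst. Sci.*

Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*

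Freidlin, M., & Wentzell, A. (1984). *Random perturbations of dynamical systems*. Springer.

Halko, N., Martinsson, P.-G., & Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.

Haris, T., Spaeh, F., Dragazis, S., & Tsourakakis, C. (2025). Estimating hitting times locally at scale. *NeurIPS*. arXiv:2511.04343.

Kelner, J., & Mądry, A. (2009). Faster generation of random spanning trees. *FOCS*.

Lang, J., & Henderson, J. (2013). Efficient computation of mean truncated hitting times on very large graphs. arXiv:1304.4371.

Mądry, A., Straszak, D., & Tarnawski, J. (2015). Fast generation of random spanning trees and the effective resistance metric. *SODA*.

Morris, R. (1978). Counting large numbers of events in small registers. *Commun. ACM*.

Novotny, M. A. (1995). Monte Carlo algorithms with absorbing Markov chains: Fast local algorithms for slow dynamics. *Phys. Rev. Lett.*

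*Sampling directed Eulerian tours in $\tilde O(m)$ time.* Preprint, arXiv:2612.48814.

Sankar, A., Spielman, D., & Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*

Sarkar, P., & Moore, A. (2007). A tractable approach to finding closest truncated-commute-time neighbors in large graphs. *UAI*.

Sarkar, P., Moore, A., & Prakash, A. (2008). Fast incremental proximity search in large graphs. *ICML*.

Schild, A. (2018). An almost-linear time algorithm for uniform random spanning tree generation. *STOC*. arXiv:1711.06455.

Simon, H., & Ando, A. (1961). Aggregation of variables in dynamic systems. *Econometrica*.

Tam, E., Dunson, D., & Duan, L. (2024). Exact sampling of spanning trees via fast-forwarded random walks. arXiv:2405.03096.

Yosida, K., & Kakutani, S. (1941). Operator-theoretical treatment of Markoff's process and mean ergodic theorem. *Ann. of Math.*
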